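# Tight Bounds for Unlabeled Pebble Motion and Multi-Agent Path Finding on Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a uniformly random labeled tree on $n$ nodes, and choose $k$ starting nodes and $k$ targets as independent uniform sets. Calvi, Le Bodic, McGuire and Lam bound the expected length of an optimal unlabeled pebble motion plan by $O(n^{1/4}\sqrt{k(n-k)})$, and the makespan of their Multi-Agent Path Finding algorithm by $n-k$. This paper determines how far these bounds can be lowered on such instances when $\min(k,n-k)\to\infty$.

The expected optimal length is asymptotic to $\frac{\sqrt2}{\pi}\sqrt{k(n-k)}\,\ln\min(k,n-k)$. For $k\le n/2$, the optimal makespan has order $\sqrt k+\sqrt{n\ln k}/k^{1/4}$ in probability. The best makespan among plans with the fewest moves, which include all plans of their algorithm, has order $\sqrt k+\sqrt n/\ln k$. The ratio of the two reaches $n^{1/6-o(1)}$. For $k\ge n/2$, both have order $\sqrt{n-k}$. For $k\le n/\ln^4n$, the expected optimal sum of costs has order $\sqrt{nk}\,\ln k$.

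## 1 Introduction

An instance consists of a tree $T$ on $n$ nodes, a set $A$ of $k$ *starting nodes* and a set $B$ of $k$ *targets*, with $1\le k\le n-1$. The two sets may overlap. Each starting node holds a pebble, or *agent*, and the goal is to have an agent on every target. In Unlabeled Pebble Motion on Trees (UPMT), agents move one at a time to empty adjacent nodes. We write $\mathit{OPT}$ for the least number of moves.

In unlabeled Multi-Agent Path Finding (MAPF), every agent may move or wait at each timestep. Two agents may not share a node or swap along an edge, but one may enter a node as another leaves it. The *cost* of an agent is the time of its last move. The *makespan* of a plan is the largest cost, and its *sum of costs* is the total. Their optimal values are denoted $M$ and $\mathit{SOC}$. A plan is *shortest* if it has exactly $\mathit{OPT}$ moves, and $M_{\rm short}$ is the least makespan of a shortest plan.

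Calvi et al. [2026] give an algorithm, *direct_traffic*, that outputs a shortest plan with makespan at most $n-k$ and sum of costs at most $k(n-k)$. They also study the *random instance*, in which $T$ is a uniform labeled tree, $A$ and $B$ are uniform $k$-sets, and all three are independent. They prove $\mathbb E(\mathit{OPT})\le\sqrt{Dk(n-k)}$, where $D\sim\sqrt{\pi n/2}$ is the mean distance between two nodes, and they leave tighter bounds as an open direction.

This paper gives matching lower and upper bounds for the random instance. Put $m=k(n-k)/n$, which is within a factor 2 of $\min(k,n-k)$. For all $n$ and $k$, we prove
$$\mathbb E(\mathit{OPT})=\frac{\sqrt2}{\pi}\sqrt{k(n-k)}\,\bigl(\ln m+O(1)\bigr).$$
The main results concern the makespan. As $m\to\infty$, the following orders hold in probability.

| | $k\le n/2$ | $k\ge n/2$ |
|---|---|---|
| $M$ | $\sqrt k+\sqrt{n\ln k}\,/\,k^{1/4}$ | $\sqrt{n-k}$ |
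| $M_{\rm short}$ | $\sqrt k+\sqrt n\,/\ln k$ | $\sqrt{n-k}$ |

Adding agents therefore lowers the optimal makespan until $k$ is about $(n\ln n)^{2/3}$, where it has order $(n\ln n)^{1/3}$. At that point every shortest plan is slower by a factor of order at least $n^{1/6}/\ln^{4/3}n$. No change to the root, the tie-breaking or the waiting rule of *direct_traffic* can avoid this loss. We also show that $\mathbb E(\mathit{SOC})=\Theta(\sqrt{nk}\,\ln k)$ when $k\to\infty$ and $k\le n/\ln^4n$.

After discussing related work, we characterize the optimal makespan of any instance up to a constant factor. We next collect estimates on random trees. We then treat in turn the plan length, the optimal makespan, the makespan of shortest plans and the sum of costs.

## 2 Related Work

Calvi et al. [2026], extending Le Bodic and Lam [2024], express $\mathit{OPT}$ as a sum of subtree demands. They bound its mean through the variance of each demand, which is also our starting point. They give one instance with $M=5$ and $M_{\rm short}=6$. We know of no later improvement of their average bound, and of no earlier analysis of the makespan of the random instance.

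Yu and LaValle [2013] reduce unlabeled MAPF to flow in a time-expanded network. We use their reduction to round fractional plans. Our schedule repeats a static flow over time, following Ford and Fulkerson [1958]. Its guarantee has the "congestion plus dilation" form of Leighton et al. [1994], although here no node has a buffer.

Geft [2026] proves NP-hardness of labeled and two-colored MAPF on trees. Ma [2026] proves it for the unlabeled sum of costs on general graphs.

Ajtai et al. [1984] analyze random matchings in the square scale by scale, and Abrahamson et al. [2008] treat hierarchically separated trees. Section 8 adapts this multiscale idea to agents that can collide.

Fill and Janson [2022] show that the square roots of the subtree sizes of a random tree sum to order $n\ln n$ on average. The logarithm in our formula for $\mathbb E(\mathit{OPT})$ has the same origin. Comparing subtrees with a branching process goes back to Aldous [1991], and the decomposition along a path is that of Joyal [1981]. Croydon [2008] finds logarithmic fluctuations in the volumes of balls of the continuum random tree. Such thin regions drive our lower bound on $M$.

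## 3 Bounds on the Makespan of a Fixed Instance

Deleting an edge of $T$ leaves two *branches*, each rooted at its endpoint of the edge. When $T$ is rooted, $T_v$ is the subtree at $v$. The *demand* of a node set $S$ is
$$d(S)=|B\cap S|-|A\cap S|.$$
Calvi et al. [2026] prove that $\mathit{OPT}=\sum|d(S)|$, where the sum takes one branch per edge.

Orient each edge of nonzero demand towards its branch of positive demand. A move or path *follows the demands* if it uses only oriented edges, in their direction. The net number of moves into a branch $S$ is always $d(S)$. Hence a plan is shortest if and only if all its moves follow the demands.

### 3.1 Lower Bounds

Let $\mathit{out}(v)$ be the sum of $\max(d(S),0)$ over the components $S$ of $T-v$. The *congestion* is $C=\max_v\mathit{out}(v)$.

For a branch $S$ with $d(S)\le0$, let $\mathit{reach}(S)$ be the least integer $\rho\ge0$ such that $S$ has at least $|d(S)|$ starting nodes at depth less than $\rho$. If $d(S)>0$, count targets instead. Let $R$ be the largest reach of a branch.

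**Lemma 1.** $M\ge\max(C,R)$.

*Proof.* At least $\mathit{out}(v)$ moves leave $v$, at most one per timestep. If $d(S)<0$, at least $|d(S)|$ agents start in $S$ and finish outside it, and each starts at depth less than $M$. The case $d(S)>0$ is symmetric. ∎

### 3.2 Scheduling an Assignment

A *fractional configuration* gives each node a mass in $[0,1]$. In a *step*, each node sends at most its current mass to its neighbors, and the result must again be a fractional configuration. The reverse of a step is a step.

**Lemma 2.** If $t$ steps lead from the indicator of $A$ to that of $B$, there is a plan of makespan at most $t$. It uses only directed edges along which mass was sent.

*Proof.* Form a network with a node $(v,i)$ of capacity one for each $v$ and $0\le i\le t$. Join $(v,i)$ to $(v,i+1)$, and to $(w,i+1)$ if step $i+1$ sends mass from $v$ to $w$. The steps give a flow of value $k$ from $A\times\{0\}$ to $B\times\{t\}$. By integrality there are $k$ node-disjoint paths. If two agents would swap, let both wait and exchange their remaining routes. ∎

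An *assignment* is a bijection from $A$ to $B$, viewed as $k$ directed paths in $T$, possibly of length zero. Flow decomposition gives an assignment that follows the demands. In any such assignment, exactly $\mathit{out}(v)$ paths leave $v$.

Let $P^\circ$ be the set of nodes of a path $P$ other than its last. The *span* of $P$ is $\max(|P^\circ\setminus A|,|P^\circ\setminus B|)$, which is at most its length.

**Lemma 3.** Let $\Delta\ge1$ be an integer. Suppose that every path of an assignment has span at most $\Delta$, and that at most $3C$ paths leave any node. Then $M\le C+13\Delta$. If the assignment follows the demands, then $M_{\rm short}\le C+13\Delta$.

*Proof.* Put $L=C+7\Delta$, and let $\lambda(v)$ be the number of paths leaving $v$. Set $\theta(v)=1/\max(L,\lambda(v))$, which lies in $[1/(3L),1/L]$.

For each path $P$ we define two distributions of unit mass. The first, $\alpha_P$, puts $\theta(v)$ on each $v\in P^\circ\setminus A$ and the rest on the first node. The second, $\beta_P$, puts $\theta(v)$ on each $v\in P^\circ\setminus B$ and the rest on the last node. Let $\alpha=\sum\alpha_P$ and $\beta=\sum\beta_P$.

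We have $\alpha(v)=\min(\lambda(v)/L,1)$ outside $A$, and $1-\Delta/L\le\alpha(v)\le1$ on $A$. The same holds for $\beta$ and $B$. So both are fractional configurations, and
$$\alpha(v),\ \beta(v)\ \ge\ \min(\lambda(v),L-\Delta)/L. \tag{1}$$

*From $A$ to $\alpha$.* Use $\Delta$ rounds of three steps. In round $i$, each path $P$ takes the $i$th node $w$ of $P^\circ\setminus A$, if there is one. In each of the three steps, it sends $\theta(w)/3\le1/(3L)$ along every edge between its first node and $w$. The net effect is to transfer $\theta(w)$ from the first node to $w$, so no mass exceeds 1.

A sending node outside $A$ has received at least $1/(3L)$ from this same path in an earlier round. A node of $A$ lies on at most $3C+1$ paths. It therefore sends at most $(3C+1)/(3L)\le1-\Delta/L$, which it holds. Thus the steps are valid.

*From $\beta$ to $B$.* The same procedure, working back from the last node of each path, leads from $B$ to $\beta$ in $3\Delta$ steps. Reverse it.

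*From $\alpha$ to $\beta$.* A nonempty proper initial segment of $P$ has mass at least $1-\Delta/L$ under $\alpha_P$ and at most $\Delta/L$ under $\beta_P$. So $\alpha_P$ is turned into $\beta_P$ by a forward flow with value in $[1-2\Delta/L,1]$ on each edge of $P$. Add these flows and cancel opposite directions to obtain a flow $g$.

Let $n_{vw}$ paths use the directed edge $vw$, and let $S$ be the branch on the side of $w$. Since $n_{vw}-n_{wv}=d(S)$, the net flow along $vw$ is at most
$$\min\bigl(n_{vw},\ d(S)+2\Delta n_{wv}/L\bigr).$$
At most $3C+1\le3L$ paths enter $v$. So the outflow of $g$ at $v$ is at most $\min(\lambda(v),C+6\Delta)=\min(\lambda(v),L-\Delta)$. By (1), sending $g/L$ in each of $L$ steps is valid, and it interpolates linearly from $\alpha$ to $\beta$.

There are $L+6\Delta$ steps in total, and mass only moves forward along the paths. Lemma 2 gives both claims. ∎

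### 3.3 Choosing an Assignment

**Lemma 4.** Root $T$ anywhere, and let $\rho\ge1$ be an integer. If fewer than $\rho$ non-root nodes $v$ have $\mathit{reach}(T_v)>\rho$, then $M\le C+52\rho$.

*Proof.* Some residue class of depths modulo $\rho$ contains no such node. Cut the edge above each non-root node of this class. The resulting pieces have height less than $\rho$. The piece of a cut node $v$ consists of the nodes of $T_v$ at depth less than $\rho$.

If $d(T_v)<0$, choose $|d(T_v)|$ starting nodes in this piece, and draw a path from each to the parent of $v$. If $d(T_v)>0$, choose $d(T_v)$ targets in the piece, and draw a path to each from the parent of $v$. Call these paths the *stubs* of $v$. Relocate the chosen agents or targets to the parent of $v$, allowing multiplicities.

Every cut edge now has zero demand. An assignment that follows the new demands therefore stays inside the pieces. Attaching the stubs gives walks from $A$ to $B$ of length at most $4\rho$.

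We count the walks leaving a node $u$ in the piece with top node $v$. The stubs of $v$ contribute at most $|d(T_v)|\le C$. The stubs of a cut child $w$ of $u$ contribute $\max(d(T_w),0)$, which is the term of the edge $uw$ in $\mathit{out}(u)$. Along an uncut edge $uw$, the new assignment contributes at most the term of $uw$ in $\mathit{out}(u)$, plus the number of stubs of $v$ going from $w$ to $u$. Each stub enters $u$ at most once, so the total is at most $3C$.

Shorten the walks to paths and apply Lemma 3 with $\Delta=4\rho$. ∎

**Theorem 5.** Every instance on a tree satisfies $\max(C,R)\le M\le C+52R$.

*Proof.* If $R=0$, then $A=B$. Otherwise, apply Lemmas 1 and 4. ∎

## 4 Demands in Random Trees

From now on the instance is random, unless stated otherwise. Put $p=k/n$ and $\sigma=\sqrt{p(1-p)}$, so that $m=n\sigma^2\ge1/2$. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences. We root $T$ at a centroid, so that $|T_v|\le n/2$ for every non-root $v$.

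Limits are taken along any sequence with $m\to\infty$, and *whp* means with probability tending to 1. We write $X=O_P(a)$ if for each $\eta>0$ there is $K_\eta$ such that eventually $\Pr(X\le K_\eta a)\ge1-\eta$. The symbols $\Omega_P$ and $\Theta_P$ are defined likewise.

Let $G$ be a Galton–Watson tree with Poisson(1) offspring. Each of its nodes is a starting node with probability $p$ and a target with probability $p$, all independently. We use the following standard facts [Pitman, 2006, Chapter 6]. Given its size, $G$ has the shape of a uniform rooted labeled tree. Moreover,
$$q_s:=\Pr(|G|=s)=\frac{s^{s-1}e^{-s}}{s!}=\frac{1+O(1/s)}{\sqrt{2\pi}\,s^{3/2}},$$
so $\Pr(|G|\ge s)=\Theta(s^{-1/2})$. The total size of $\rho$ independent copies equals $s$ with probability $\frac\rho s\Pr(\mathrm{Poisson}(s)=s-\rho)$.

Write $\mathrm{ht}$ for height. The numbers $w_h=\Pr(\mathrm{ht}(G)\ge h)$ satisfy $w_{h+1}=1-e^{-w_h}$. Hence $1/w_{h+1}\ge1/w_h+1/2$ and $w_h\le2/h$.

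The height of a uniform rooted labeled tree is at least $h$ with probability at most $Ke^{-ch^2/n}$ [Addario-Berry et al., 2013]. Thus $\mathbb E(\mathrm{diam}(T)^2)\le Kn$. By the Prüfer code, each degree of $T$ has law $1+\mathrm{Bin}(n-2,1/n)$. So all degrees are at most $\ln n$, except with probability at most $n/\lfloor\ln n\rfloor!=n^{-\omega(1)}$.

**Lemma 6.** For a fixed set $S$ of $s$ nodes, $d(S)$ has the law of a sum of independent symmetric $\{-1,0,1\}$-valued variables, with variance $2\sigma^2s(n-s)/(n-1)$. Any such sum $X$ with variance $\nu$ satisfies
$$\tfrac12\min(\nu,\sqrt\nu)\le\mathbb E|X|\le\min(\nu,\sqrt\nu),\qquad \bigl|\mathbb E|X|-\sqrt{2\nu/\pi}\bigr|\le1,\qquad \mathbb EX^4\le\nu+3\nu^2 .$$

*Proof.* The counts $|A\cap S|$ and $|B\cap S|$ are independent, with the same hypergeometric law. This law is that of a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982], and we subtract term by term.

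Expanding gives the fourth moment. The upper bound on $\mathbb E|X|$ follows from $|X|\le X^2$ and Jensen's inequality. The lower bound follows from Hölder's inequality $\nu^3\le(\mathbb E|X|)^2\,\mathbb EX^4$.

For independent centered $\xi_i$ with sum $X$, the 1-Wasserstein distance from $X/\sqrt\nu$ to a standard normal is at most $\nu^{-3/2}\sum\mathbb E|\xi_i|^3$ [Goldstein, 2010]. Here this equals $\nu^{-1/2}$, which gives the remaining estimate. ∎

The estimates also apply to $d(G)$ given $|G|=s$, with $\nu=2\sigma^2s$.

**Lemma 7.** Let $f\ge0$ be a function of rooted trees with starting nodes and targets, not depending on labels. For $0<\zeta\le1/2$,
$$\mathbb E\sum_{S\text{ branch},\ |S|\le(1-\zeta)n}f(S)\ \le\ K\zeta^{-5/2}\,n\,\mathbb Ef(G).$$
In particular, $\mathbb E\sum_{v\text{ non-root}}f(T_v)\le Kn\,\mathbb Ef(G)$.

*Proof.* By Cayley's formula, the expected number of branches of size $s$ is
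$$N_s=\binom ns\frac{s^{s-1}(n-s)^{n-s-1}}{n^{n-2}}=\frac{n\,q_sq_{n-s}}{q_n}. \tag{2}$$
Every rooted labeled tree of size $s$ contributes equally. For $s\le(1-\zeta)n$, we have $N_s\le K\zeta^{-3/2}nq_s$.

For a fixed $s$-set $S$ and $X\subseteq S$,
$$\frac{\Pr(A\cap S=X)}{p^{|X|}(1-p)^{s-|X|}}=\frac{\Pr(\mathrm{Bin}(n-s,p)=k-|X|)}{\Pr(\mathrm{Bin}(n,p)=k)}\le\frac{K(\zeta m)^{-1/2}}{c\,m^{-1/2}}. \tag{3}$$
The same holds for $B$. Multiplying the three bounds proves the lemma. ∎

Consider a path $v_1,\dots,v_{2j+1}$ in $T$. For $i\le2j$, let $S_i$ be the branch containing $v_i$ after deleting $v_iv_{i+1}$. Let $H_i=S_i\setminus S_{i-1}$, rooted at $v_i$, where $S_0=\emptyset$.

**Lemma 8.** For each $\eta>0$ there is $\delta>0$ such that the following holds for large $n$, with $j=\lceil\delta\sqrt n\rceil$. Suppose that the shapes of $2j$ independent copies of $G$ have some property with probability $\pi_0$. Then, with probability at least $\pi_0-\eta$, the tree $T$ has a path for which $(H_1,\dots,H_{2j})$ has that property and $\delta^3n\le|S_j|\le|S_{2j}|\le n/2$.

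*Proof.* Consider the path between two independent uniform nodes. Let $s_1,\dots,s_{2j}$ have sum $s<n$. The probability that the path has more than $2j$ nodes and $|H_i|=s_i$ for all $i\le 2j$ is
$$\frac{n!\,(n-s)^{n-s}}{n^n\,(n-s)!}\prod_i\frac{s_i^{s_i-1}}{s_i!}=\frac{g_{n-s}}{g_n}\prod_iq_{s_i},\qquad g_i=\frac{i^ie^{-i}}{i!}.$$
Given their sizes, the shapes are those of independent uniform rooted labeled trees. The sequence $g_i$ decreases. So every sequence of shapes of total size below $n$ is at least as likely in $T$ as for independent copies.

For independent copies, the total size exceeds $n/2$ with probability at most $4j\,\mathbb E\min(|G|,n)/n\le K\delta$. The first $j$ copies are all smaller than $\delta^3n$ with probability at most $e^{-c/\sqrt\delta}$. It remains to take $\delta$ small. ∎

We always choose this path from $T$ alone. For $j\le i\le2j$, the variance of $d(S_i)$ given $T$ is then at least $\delta^3m$. The normal approximation in Lemma 6 gives, for fixed $\varepsilon>0$ and uniformly in $T$ and $i$,
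$$\Pr\bigl(|d(S_i)|\le\varepsilon\sqrt m\ \big|\ T\bigr)\le\varepsilon\delta^{-3/2}+o(1). \tag{4}$$

The last estimate shows that tall trees are rarely thin. Let $Z_i$ be the number of nodes of $G$ at depth less than $i$.

**Lemma 9.** For $0<\gamma<1$ and an integer $h\ge4/\sqrt\gamma$,
$$\mathbb E\bigl[(1-\gamma)^{Z_{2h}};\ \mathrm{ht}(G)\ge2h\bigr]\le\frac2h\,e^{-h\sqrt\gamma/2}.$$

*Proof.* Put $z=1-\gamma$, $a_i=\mathbb Ez^{Z_i}$ and $b_i=\mathbb E[z^{Z_i};\mathrm{ht}(G)<i]$. Both sequences obey $x_{i+1}=ze^{x_i-1}$. Hence $a_{i+1}-b_{i+1}\le a_{i+1}(a_i-b_i)$. Also $a_h-b_h\le2/h$.

Write $\mathbb Ez^{|G|}=1-w$. Then $z=(1-w)e^w\ge1-w^2$, so $w\ge\sqrt\gamma$. For $i\ge h$ we obtain $a_i\le a_h\le1-w+2/h\le1-\sqrt\gamma/2$. Therefore $a_{2h}-b_{2h}\le\frac2h(1-\sqrt\gamma/2)^h$. ∎

## 5 Average Length of an Optimal UPMT Plan

**Theorem 10.** For the random instance, uniformly in $n\ge2$ and $1\le k\le n-1$,
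$$\mathbb E(\mathit{OPT})=\frac{\sqrt2}{\pi}\sqrt{k(n-k)}\,\bigl(\ln m+O(1)\bigr).$$

*Proof.* Let $e_s=\mathbb E|d(S)|$ for a fixed $s$-set $S$. Count each edge by its smaller branch. Then $\mathbb E(\mathit{OPT})=\sum_{s\le n/2}N_se_s$, except that a term $s=n/2$, which is $O(\sigma)$, is halved.

By (2), $N_s=n(2\pi)^{-1/2}s^{-3/2}(1+O(1/s+s/n))$. Since $e_s\le2\sigma^2s$, the terms with $s\le\sigma^{-2}$ sum to $O(n\sigma)$. For larger $s$, Lemma 6 gives $e_s=2\sigma\sqrt{s/\pi}\,(1+O(s/n))+O(1)$. Hence
$$N_se_s=\frac{\sqrt2}{\pi}\,\frac{n\sigma}{s}+O\bigl(\sigma+ns^{-3/2}\bigr).$$
Over $\sigma^{-2}<s\le n/2$, the errors sum to $O(n\sigma)$ and $\sum1/s=\ln m+O(1)$. This includes the case of an empty range, where $m=\Theta(1)$. Finally, $n\sigma=\sqrt{k(n-k)}$. ∎

No bound that sees the tree only through $n$ and the mean distance $D$ can give this improvement in general.

**Theorem 11.** Let $T$ be any fixed tree, with $A$ and $B$ random as before. Then $\mathbb E(\mathit{OPT})\le\min\bigl(2mD,\sqrt{Dk(n-k)}\bigr)$. For every $k$, this is tight up to an absolute constant on paths, and on spiders with at least two legs of a common length $\ell$, which have $D=\Theta(\ell)$.

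*Proof.* The second bound is due to Calvi et al. [2026]. If the edge $e$ has a branch of size $s_e$, then $D=\sum_e2s_e(n-s_e)/n^2$. So the variances of the demands sum to $mDn/(n-1)$, and Lemma 6 gives the first bound.

On a spider, the smaller branch of every edge has size at most $\ell$, and a constant fraction have size at least $\ell/2$. The same holds on a path with $\ell=\lfloor n/2\rfloor$. Thus $D=\Theta(\ell)$, and Lemma 6 gives $\mathbb E(\mathit{OPT})\ge cn\min(\sigma^2\ell,\sigma\sqrt\ell)$. ∎

On paths this gives $\Theta(\sqrt{nk(n-k)})$, as Calvi et al. predicted from a heuristic and from experiments.

## 6 Optimal Makespan on Random Trees

### 6.1 Congestion

Let $F_i$ be the maximum of $|d(T_v)|$ over nodes with $|T_v|\le2^{-i}n$. Then $F_1$ is the largest absolute demand of any branch.

**Lemma 12.** If $i\ge1$ and $2^i\le m$, then $\mathbb EF_i\le K2^{-i/4}\sqrt m$.

*Proof.* Fix $T$ and list its nodes in preorder. Split the list into at most $2^{i+1}$ blocks of length $\lfloor2^{-i}n\rfloor$, the last possibly shorter. For each block, let $Y$ be the largest absolute demand of a prefix. Each subtree in question is an interval meeting at most two blocks, so $F_i\le3\max Y$.

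By (3), we may take the starting nodes and targets within one block to be independent, at the cost of a constant factor. Doob's inequality and Lemma 6 give $\mathbb EY^4\le K(2^{-i}m)^2$. Summing over the blocks, $\mathbb EF_i^4\le K2^{-i}m^2$. ∎

**Lemma 13.** $C=\Theta_P(\sqrt m)$.

*Proof.* Since $C\ge F_1$, the lower bound follows from Lemma 8 and (4).

Call a tree *heavy* if its absolute demand is at least $y=\sqrt m/\ln n$. By Chebyshev's inequality, $G$ is heavy with probability at most
$$\sum_sq_s\min(1,2\sigma^2s/y^2)\le K\sigma/y=K\ln n/\sqrt n.$$
So the root of $G$ has at least three heavy child subtrees with probability at most $Kn^{-3/2}\ln^3n$. Apply Lemma 7 with $\zeta=1/(2\ln n)$. Whp, no branch of size at most $(1-\zeta)n$ has three heavy child subtrees at its root. Also whp, all degrees are at most $\ln n$.

On these events, deleting a largest component of $T-v$ leaves a branch rooted at $v$ of size at most $(1-\zeta)n$. So $T-v$ has at most three heavy components, and $\mathit{out}(v)\le3F_1+\sqrt m$. Lemma 12 finishes the proof. ∎

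### 6.2 Reach

An edge near the middle of the tree must carry about $\sqrt k$ agents. If the tree is unusually thin beside that edge, these agents have to travel far.

**Lemma 14.** If $k\le n/2$, then $R=\Omega_P\bigl(\sqrt{n\ln k}/k^{1/4}\bigr)$.

*Proof.* Fix $\eta$, and take $\delta$ and $j$ from Lemma 8. For a small fixed $\varepsilon>0$, put $z=\varepsilon n/\sqrt k$ and $\rho=\lfloor\sqrt{z\ln k}/4\rfloor$. Since $z\ge\varepsilon\sqrt n$, eventually $1\le\rho\le z/4$. For $z/2\le s\le z$,
$$\Pr(\mathrm{Poisson}(s)=s-\rho)=\frac{s^se^{-s}}{s!}\prod_{i<\rho}\Bigl(1-\frac is\Bigr)\ge\frac c{\sqrt s}\,e^{-\rho^2/s}\ge\frac c{\sqrt s}\,k^{-1/8}.$$
So $\rho$ independent copies of $G$ have total size at most $z$ with probability at least $c(\rho/\sqrt z)k^{-1/8}\ge ck^{-1/8}$.

The indices $j+1,\dots,2j$ contain $k^{1/4-o(1)}$ disjoint windows of $\rho$ consecutive indices. For independent copies, whp some window has total size at most $z$. By Lemma 8, $T$ has a path with such a window with probability at least $1-\eta-o(1)$. Let $i$ be the last index of the window. Then $S_i$ has at most $z$ nodes at depth less than $\rho$.

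Condition on $T$. These nodes carry at most $2pz=2\varepsilon\sqrt k$ starting nodes and targets on average, and hence at most $2\varepsilon\sqrt k/\eta$ with probability at least $1-\eta$. Since $m\ge k/2$, (4) lets us choose $\varepsilon$ so that $|d(S_i)|>2\varepsilon\sqrt k/\eta$ with probability at least $1-\eta-o(1)$. When both events hold, $\mathit{reach}(S_i)>\rho$. ∎

**Lemma 15.** If $k\le n/2$, then $M\le C+O_P\bigl(\sqrt{n\ln k}/k^{1/4}\bigr)$.

*Proof.* Fix $\eta$. By Lemma 12, $F_1\le x:=K_\eta\sqrt k$ with probability at least $1-\eta$. Put
$$t=\frac{\ln k}{x},\qquad h=\Bigl\lceil6\sqrt{x\ln k/p}\Bigr\rceil.$$
Call a rooted tree *thin* if it has height at least $2h$, and has fewer than $x$ starting nodes or fewer than $x$ targets at depth less than $2h$. If $F_1\le x$ and $\mathit{reach}(T_v)>2h$, then $T_v$ is thin.

Let $Y$ count the starting nodes of $G$ at depth less than $2h$. Given the shape of $G$, the mean of $(1-t)^Y$ is $(1-pt)^{Z_{2h}}$. Eventually $t\le1/2$, so $(1-t)^{-x}\le k^2$. Also $h\sqrt{pt}\ge6\ln k$. Markov's inequality and Lemma 9 give
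$$\Pr(Y<x,\ \mathrm{ht}(G)\ge2h)\le k^2\cdot\frac2h\,k^{-3}.$$
The same holds for targets.

By Lemma 7, the expected number of non-root $v$ with $T_v$ thin is at most $Kn/(hk)$. So there are $2h$ or more with probability at most $Kn/(h^2k)\le K/(x\ln k)\to0$. Apply Lemma 4 with $\rho=2h$. ∎

**Theorem 16.** For the random instance with $k\to\infty$ and $k\le n/2$,
$$M=\Theta_P\Bigl(\sqrt k+\frac{\sqrt{n\ln k}}{k^{1/4}}\Bigr).$$
If also $k/(n\ln n)^{2/3}\to\infty$, then $M/C\to1$ in probability.

*Proof.* Combine Lemmas 1, 13, 14 and 15. ∎

### 6.3 Crowded Trees

**Theorem 17.** For the random instance with $k\ge n/2$ and $n-k\to\infty$, both $M$ and $M_{\rm short}$ are $\Theta_P(\sqrt{n-k})$.

*Proof.* Lemmas 1 and 13 give the lower bound. For the upper bound, put $b=n-k$. Condition on a tree with diameter at most $K_\eta\sqrt n$, and let $t=\lceil12K_\eta\sqrt b\rceil$.

View the nodes outside $A$ as an ordered random sample. Given two of its members, the probability that at least $t$ others lie between them is at most
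$$\binom bt\Bigl(\frac{K_\eta\sqrt n}{n-2}\Bigr)^t\le2^{-t}.$$
There are at most $b^2$ pairs, so whp no path of $T$ has more than $t+1$ nodes outside $A$. The same holds for $B$. Apply Lemma 3, with $\Delta=t+1$, to any assignment that follows the demands, and use Lemma 13. ∎

## 7 Makespan of Shortest Plans

In this section $k\le n/2$, so $p\le\sigma$ and $k/2\le m\le k$.

### 7.1 Lower Bound

In a shortest plan, a branch beside a busy path can supply or absorb only its own demand, however many agents it holds.

**Lemma 18.** $M_{\rm short}=\Omega_P(\sqrt n/\ln k)$.

*Proof.* Fix $\eta$, and take $\delta$ and $j$ from Lemma 8. For a small fixed $\varepsilon>0$, put $\ell=\lceil\varepsilon\sqrt n/\ln k\rceil$. Eventually $\ell\le j$. Call the child subtrees of the roots of $H_{j+1},\dots,H_{j+\ell}$ the *side branches*.

Let $\varphi(s)=\min(2\sigma^2s,\sqrt{2\sigma^2s})$ for $s\le n$, and $\varphi(s)=0$ otherwise. Then $\sum_sq_s\varphi(s)\le K\sigma\ln k$. For independent copies of $G$, the sum of $\varphi(|S|)$ over side branches $S$ therefore has mean at most $K\ell\sigma\ln k\le K\varepsilon\sqrt m$. By Markov's inequality and Lemma 8, with probability at least $1-2\eta$, the tree $T$ has a path for which this sum is at most $K\varepsilon\sqrt m/\eta$.

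Let $W$ be the sum of $|d(S)|$ over side branches, plus the numbers of starting nodes and of targets among $v_{j+1},\dots,v_{j+\ell}$. Given $T$, its mean is at most $K\varepsilon\sqrt m/\eta$, by Lemma 6 and $p\le\sigma$. By Markov's inequality and (4), for small $\varepsilon$ we have $|d(S_{j+\ell})|>W$ with conditional probability at least $1-2\eta-o(1)$.

Suppose that this holds and $d(S_{j+\ell})<0$. In a shortest plan, $|d(S_{j+\ell})|$ agents start in $S_{j+\ell}$ and leave it. At most $|d(S)|$ moves leave a side branch $S$, so at most $W$ of these agents start in $H_{j+1}\cup\dots\cup H_{j+\ell}$. Hence one starts in $S_j$ and makes more than $\ell$ moves. If $d(S_{j+\ell})>0$, the same argument applies to the nodes where the entering agents finish. ∎

### 7.2 Upper Bound

Now put $\ell=\lceil\sqrt n/k^{1/8}\rceil$. The *traffic* of a downward path $w_0,\dots,w_t$ is the sum of $|d(T_u)|$ over all $i<t$ and all children $u\ne w_{i+1}$ of $w_i$.

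**Lemma 19.** There is a constant $c_0>0$ such that whp:

(a) every $T_v$ with at most $n/\sqrt k$ nodes has height less than $3\ell$;

(b) every downward path with $2\ell$ edges, on non-root nodes $v$ with $|T_v|>n/(4\sqrt k)$, has traffic more than $c_0\ell\sigma\ln k$.

*Proof.* (a) Lemma 9 with $\gamma=\sqrt k/n$ gives
$$\Pr\bigl(|G|\le n/\sqrt k,\ \mathrm{ht}(G)\ge2\ell\bigr)\le\frac K\ell\,e^{-k^{1/8}/2}.$$
Since $n/\ell^2\le k^{1/4}$, Lemma 7 shows that the expected number of such subtrees $T_v$ is $o(\ell)$. A subtree violating (a) contains at least $\ell$ of them.

(b) Call a downward path with $\ell$ edges *quiet* if its traffic is at most $c_0\ell\sigma\ln k$ and the subtree at its last node has more than $n/(4\sqrt k)$ nodes. When we sum over the choice of one child in $G$, the number of other children is again Poisson(1). So the expected number of quiet paths from the root of $G$ is
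$$\Pr(W\le c_0\ell\sigma\ln k)\cdot\Pr\bigl(|G|>n/(4\sqrt k)\bigr),$$
where $W$ is a sum of Poisson($\ell$) many independent copies of $|d(G)|$.

Let $Y=|d(G)|$ if $|G|\le\sigma^{-2}k^{1/4}$, and $Y=0$ otherwise. By Lemma 6, $\mathbb EY\ge2c_0\sigma\ln k$ for a suitable $c_0$, and $\mathbb EY^2\le K\sigma k^{1/8}$. For $t>0$,
$$\mathbb Ee^{-tW}\le\exp\bigl(-t\ell\,\mathbb EY+t^2\ell\,\mathbb EY^2/2\bigr).$$
Take $t=\mathbb EY/(2\,\mathbb EY^2)$. Since $\ell\sigma\ge ck^{3/8}$, we obtain
$$\Pr(W\le\ell\,\mathbb EY/2)\le\exp\Bigl(-\frac{\ell(\mathbb EY)^2}{8\,\mathbb EY^2}\Bigr)\le e^{-ck^{1/4}}.$$
By Lemma 7, the expected number of quiet paths of $T$ avoiding the root is at most $K\sqrt n\,k^{1/4}e^{-ck^{1/4}}=o(\ell)$. A path violating (b) contains $\ell+1$ of them. ∎

**Lemma 20.** Some assignment that follows the demands has maximum path length $O_P(\sqrt n/\ln k)$.

*Proof.* Assume the conclusions of Lemma 19. Give a non-root node $v$ *level* $i$ if $2^{-i-1}n<|T_v|\le2^{-i}n$. A node has at most one child of its own level. So each level splits into maximal downward paths, which we call *chains*. A path of $T$ meets a chain in at most one segment.

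Among the assignments that follow the demands, choose one that minimizes the sum of the squared lengths of all segments. Let $u_0,\dots,u_t$, with $t\ge2$, be the segment of one of its paths $P$ in a chain of level $i$.

We claim that every path $P'$ of the assignment that meets $u_1,\dots,u_{t-1}$ uses $u_0u_1$ or $u_{t-1}u_t$. Otherwise its segment is $u_a,\dots,u_b$ with $0<a\le b<t$. Exchange the parts of $P$ and $P'$ after $u_a$. The new paths follow the demands, and their segments in other chains are unchanged. The sum of squares changes by
$$b^2+(t-a)^2-t^2-(b-a)^2=-2a(t-b)<0,$$
a contradiction.

So at most $2F_i$ paths meet $u_1,\dots,u_{t-1}$. Each uses at most one edge between these nodes and their children outside the chain. The edge above such a child $u$ carries exactly $|d(T_u)|$ paths. Hence the downward path on $u_1,\dots,u_{t-1}$ has traffic at most $2F_i$.

Let $I=\lceil\frac12\log_2k\rceil$. For $i\le I$, apply Lemma 19(b) to $\lfloor(t-2)/(2\ell)\rfloor$ edge-disjoint subpaths. This gives
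$$t\le2\ell+2+\frac{4F_i}{c_0\sigma\ln k}.$$

The path $P$ consists of two monotone parts. Each part meets at most one chain per level. By Lemma 19(a), each has at most $3\ell$ nodes of level above $I$. So the length of $P$ is at most
$$K\ell I+\frac K{\sigma\ln k}\sum_{i\le I}F_i .$$
The first term is $o(\sqrt n/\ln k)$. By Lemma 12, the sum has mean at most $K\sqrt m=K\sigma\sqrt n$. ∎

**Theorem 21.** For the random instance with $k\to\infty$ and $k\le n/2$,
$$M_{\rm short}=\Theta_P\Bigl(\sqrt k+\frac{\sqrt n}{\ln k}\Bigr).$$

*Proof.* Lemmas 1, 13 and 18 give the lower bound. Lemmas 3, 13 and 20 give the upper bound. ∎

**Corollary 22.** Under the same assumptions, $M_{\rm short}/M$ tends to infinity in probability if $k=o(n/\ln^2n)$, and is $O_P(1)$ if $k=\Omega(n/\ln^2n)$. For $k=\Theta((n\ln n)^{2/3})$, it is $\Theta_P(n^{1/6}/\ln^{4/3}n)$.

*Proof.* Compare Theorems 16 and 21. ∎

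## 8 Average Sum of Costs

An agent resting on a target pays again whenever later traffic displaces it. We therefore move agents in phases of doubling duration, and keep the late phases away from most targets.

**Theorem 23.** For the random instance with $k\to\infty$ and $k\le n/\ln^4n$, we have $\mathbb E(\mathit{SOC})=\Theta(\sqrt{nk}\,\ln k)$.

*Proof.* The lower bound follows from $\mathit{SOC}\ge\mathit{OPT}$ and Theorem 10. For the upper bound, let $j_0$ and $J$ be least with $2^{j_0}\ge\sqrt{n/k}$ and $2^J\ge k^2\sqrt n$. Then $2^{j_0}\ge\ln^2n$ and $J-j_0=O(\ln k)$.

*Pieces.* Set $\Gamma_J=\emptyset$. For $j=J-1,\dots,j_0$, build $\Gamma_j$ by visiting the non-root nodes from the leaves upwards. Let $Q_v$ be the part of $T_v$ still joined to $v$ after cutting above the nodes already placed in $\Gamma_j$. Place $v$ in $\Gamma_j$ if $v\in\Gamma_{j+1}$, or $|Q_v|\ge4^j$, or $\mathrm{ht}(Q_v)\ge2^j$.

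Cutting above the nodes of $\Gamma_j$ gives the *$j$-pieces*. They depend only on $T$, and for $j<J$ they have height at most $2^j$. For $j=J$, put $Q_v=T_v$.

At most $n/4^j$ nodes are placed for their size. The piece of a node placed for its height contains $2^{j-1}$ nodes $w$ with $\mathrm{ht}(T_w)\ge2^{j-1}$. By Lemma 7, there are at most $Kn/2^j$ such $w$ on average. Summing over the scales from $j$ upwards gives $\mathbb E|\Gamma_j|\le Kn/4^j$.

Let $U_j$ consist of the nodes of $\Gamma_j$ and their ancestors. Each non-root $v\in U_j$ has $|T_v|\ge4^j$ or $\mathrm{ht}(T_v)\ge2^j$, and $U_j$ never consists of the root alone. Lemma 7 gives $\mathbb E|U_j|\le Kn/2^j$.

*Intermediate configurations.* List each $j$-piece $Q$ by increasing depth, breaking ties by label. We obtain a set $X_j$ from $B$ as follows. If $d(Q)>0$, remove the first $d(Q)$ targets of $Q$. If $d(Q)<0$, add its first $|d(Q)|$ non-targets. Then $|X_j\cap Q|=|A\cap Q|$ for every piece, and $X_J=B$. Let $W_j$ be the union, over the pieces, of the shortest prefix containing the changed nodes.

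The prefix in $Q$ has at most $|d(Q)|+Y_Q$ targets, where $Y_Q\ge0$ is the largest excess of targets over non-targets in any prefix of $Q$. A union bound gives $\mathbb E(Y_Q\mid T)\le\sum_{t\ge1}t2^tp^{t/2}\le K\sigma$.

If $\Gamma_j$ is empty, so is $W_j$. Otherwise there are at most $2|\Gamma_j|$ pieces. Lemma 6 and the Cauchy–Schwarz inequality then give
$$\mathbb E|B\cap(U_j\cup W_j)|\le p\,\mathbb E|U_j|+2\sigma\sqrt{n\,\mathbb E|\Gamma_j|}+K\sigma\,\mathbb E|\Gamma_j|\le Kn\sigma/2^j. \tag{5}$$

*Typical instances.* Call the instance *typical* if all of the following hold:

- all degrees are at most $\ln n$;
- $|d(Q_v)|\le10\cdot2^j/\ln n$ for every $j$ and every non-root $v\notin\Gamma_j$;
- $\mathrm{diam}(T)\le2^J$.

Each such $d(Q_v)$ has variance at most $2\cdot4^j/\ln^4n$. By Lemma 6 and Bernstein's inequality, it violates its bound with probability at most $2n^{-7}$.

Since $C\le k$, Lemma 3 always gives $\mathit{SOC}\le14k^2\,\mathrm{diam}(T)$. So atypical instances contribute at most $o(1)+14k^2\,\mathbb E(\mathrm{diam}(T)^2)/2^J=O(\sqrt n)$ to the mean.

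*The plan.* Take a typical instance, and consider the demands for moving from $A$ to $X_j$. They vanish on the edges above $\Gamma_j$. On the edge above any other node $v$, the demand differs from $d(Q_v)$ by at most the number of changed nodes in $Q_v$. A piece $Q$ has $|d(Q)|\le11\cdot2^j$ changed nodes. So the absolute demands on the edges at any node sum to at most $K2^j$.

The demands for moving from $X_j$ to $X_{j+1}$ are differences of two such demands. They have congestion at most $K2^j$, and they vanish on the edges above $\Gamma_{j+1}$. Paths that follow them stay inside $(j+1)$-pieces and have length at most $2^{j+2}$. By Lemma 3, a shortest plan performs this phase in time $K2^j$. Likewise, we can move from $A$ to $X_{j_0}$ in time $K2^{j_0}$. Run the phases in order, so that the phase ending at $X_{j+1}$ is over by time $K2^j$.

The set $V_j=U_j\cup W_j\cup W_{j+1}$ is closed under taking ancestors, and $X_j$ agrees with $X_{j+1}$ outside it. So this phase has no demand, and hence no move, on any edge with an endpoint outside $V_j$. The last move of an agent ends on its own target. Therefore
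$$\mathit{SOC}\le Kk2^{j_0}+K\sum_{j=j_0}^{J-1}2^j\,|B\cap V_j|.$$
By (5), the right side has mean $O(\sqrt{nk}\,\ln k)$. ∎

## 9 Conclusions

On uniform random trees, the factor $\sqrt D=\Theta(n^{1/4})$ in the average bound of Calvi et al. can be lowered to $\frac{\sqrt2}{\pi}\ln m+O(1)$ and no further. Any such improvement must use more about the tree than its mean distance.

Following the demands minimizes the number of moves. For $k\to\infty$ and $k\le n/2$, however, it can achieve the optimal order of makespan only when $k=\Omega(n/\ln^2n)$. With fewer agents, a fast plan must cross some edges in both directions, so that side branches act as relays. Lemma 4 shows that relays placed at regular depths suffice.

We have not determined the order of the sum of costs for $k>n/\ln^4n$, where Theorem 10 gives only a lower bound. Other open directions are limit distributions for the two makespans, and extensions to other families of random trees.
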